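# Certifying the gain of FIR systems under relative noise: The data length exponent is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without noise, the $\mathcal L_2$-gain and passivity of a linear system can be determined from one trajectory whose length is linear in the order and the horizon. We ask how long the trajectory must be when each output sample carries a relative error of at most a fixed $\bar\varepsilon\in(0,1)$, the input is chosen in advance, and the result must hold for every admissible error sequence. For single-input single-output systems with a finite impulse response of length $n$, the answer is $n^{4/3}$ up to logarithmic factors. More precisely, with $N\ge n$ samples and the best input, the worst-case factor by which a guaranteed bound overestimates the gain is $1+n^2/N^{3/2}$, again up to logarithmic factors. The lower bound holds for every input and every method. The upper bound is attained by a sequence of multisines, whereas a random binary input needs at least about $n^{3/2}$ samples.

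## 1 Introduction

Feedback theorems need little information about a plant: a gain bound, passivity or an integral quadratic constraint (IQC) is often enough. This has motivated methods that obtain such properties directly from data. Building on [16, 19], Koch, Berberich, Köhler and Allgöwer [13] showed that a finite-horizon IQC can be verified exactly from one noise-free trajectory. The required length is linear in the system order and the horizon.

The same paper treats outputs with multiplicative noise, $\tilde y_k=(1+\varepsilon_k)y_k$ with $\varepsilon_k$ uniform on $[-\bar\varepsilon,\bar\varepsilon]$. A relaxed test [13, Algorithm 1] gives accurate gains and passivity indices in simulations up to $\bar\varepsilon=50\%$, but it comes without a guarantee. Could a better method supply a guarantee from the same amount of data? If not, how much more is needed?

Guarantees are available for other noise models. For additive noise with quadratic or norm bounds, robust dissipativity tests are given in [9, 12, 21], and enclosures of scaled relative graphs in [17]. These works determine what a given data set certifies. The necessary amount of data has been studied in worst-case identification. With bounded inputs and bounded additive noise, a finite impulse response (FIR) of length $n$ requires exponentially many samples in the $\ell_1$-norm [4] and of order $n^2$ samples in the $\mathcal H_\infty$-norm [8]. For additive Gaussian noise, minimax bounds on gain estimation are proved in [20].

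Relative noise behaves differently, because small outputs are measured accurately and signs are preserved. In this respect it resembles one-bit sensing, where $N$ independent Gaussian measurements determine a direction in $\mathbb R^n$ with Euclidean error about $n/N$ [10]. Random circulant measurements are analysed in [5], and identification from binary outputs is treated in [22]. The question here differs in that the error is measured in the $\mathcal H_\infty$-norm and the input is optimized. We are not aware of an earlier superlinear lower bound, or of a matching design, for relative noise.

We settle the question up to logarithmic factors for single-input single-output FIR systems, fixed $\bar\varepsilon$ and inputs chosen in advance. For every input of length $N\ge n$, every guaranteed bound overestimates the gain of some system, for some admissible noise, by a factor of at least
$$c\,\bar\varepsilon\,\frac{n^2}{N^{3/2}\log^{7/2}n}.$$
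At the linear data length of [13], this factor is almost $\sqrt n$. Conversely, we construct an input that matches the bound up to logarithms. With $n^{4/3}\log^{18}n$ samples it asymptotically attains the factor $(1+\bar\varepsilon)/(1-\bar\varepsilon)$, which no amount of data can improve. The same exponent governs the certification of passivity with a fixed margin.

The lower bound uses the sign-choice argument of Bang [3] in the form developed by Nazarov [18], and a change of density in the manner of Lewis [14] and Forster [6]. The design uses a quantitative version of Logan's idea [15] of recovering bandpass signals from zero crossings. It also uses polarization along an expander, as in phase retrieval [1, 2], and a theorem of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [7], which is stated in the Appendix.

## 2 Problem Formulation

### 2.1 Notation

We write $|x|$ for the Euclidean norm and $\log$ for the natural logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences. "Large $n$" means that $n$ exceeds an absolute constant, except in Cor. 12, where the threshold may depend on the fixed parameters.

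Vectors $x\in\mathbb R^P$ are identified with $P$-periodic sequences. Their discrete Fourier transform is $\hat x(l)=\sum_{t=0}^{P-1}x_te^{-2\pi ilt/P}$, so that $|x|\le\|\hat x\|_\infty$. The cyclic shift is $(Sx)_t=x_{t-1}$. For $2\pi$-periodic functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the measure $dt/2\pi$, and a dot denotes the derivative.

### 2.2 Setup

The unknown system has impulse response $g\in\mathbb R^n$ and frequency response $G(\theta)=\sum_{t=0}^{n-1}g_te^{-it\theta}$. It starts at rest and is driven by an input $u\in\mathbb R^N$ that is fixed before the experiment. With $u_k=0$ for $k<0$, the output and the measurement are
$$y_k(g)=\sum_{t=0}^{n-1}g_tu_{k-t},\qquad \tilde y_k=(1+\varepsilon_k)\,y_k(g),\qquad |\varepsilon_k|\le\bar\varepsilon,$$
for $0\le k<N$. We assume $0<\bar\varepsilon<1$ and set $\kappa=(1+\bar\varepsilon)/(1-\bar\varepsilon)$.

Let $T_L(g)$ be the $L\times L$ lower triangular Toeplitz matrix of $g$. The gain over the horizon $L$ is $\gamma_L(g)=\|T_L(g)\|$, and $\gamma_\infty(g)=\|G\|_\infty$. Let $L\ge n$. Applying $T_L(g)$ to the unit vector $v=L^{-1/2}(e^{ik\theta})_{k<L}$ gives
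$$v^*T_L(g)v=\sum_t\Big(1-\frac tL\Big)g_te^{-it\theta}\tag{1}$$
and the left inequality in
$$\sqrt{1-n/L}\;\gamma_\infty(g)\le\gamma_L(g)\le\gamma_\infty(g).\tag{2}$$

### 2.3 Guaranteed System Properties

**Definition 1.** Two systems are *indistinguishable*, written $g\sim g'$, if they can produce the same measurement. Equivalently, $y_k(g')=\lambda_ky_k(g)$ with $\lambda_k\in[1/\kappa,\kappa]$ for all $k$.

In particular, $g\sim g\pm\Delta$ whenever
$$|y_k(\Delta)|\le\bar\varepsilon\,|y_k(g)|\quad\text{for all }k.\tag{3}$$

**Definition 2.** The *conservatism* $\mathcal R_L(u)$ is the infimum of all $R$ such that $\gamma_L(g')\le R\gamma_L(g)$ whenever $g\sim g'$. The input *certifies passivity with margin* $\eta\in(0,1)$ if $\operatorname{Re}G\ge\eta\|G\|_\infty$ and $g\sim g'$ imply $\operatorname{Re}G'\ge0$.

The least guaranteed upper bound on the gain is the supremum of $\gamma_L$ over all systems consistent with $\tilde y$. Hence $\mathcal R_L(u)$ is exactly the worst-case overestimation factor of the best guaranteed method. It also limits point estimates: one that is always within a factor $F$ of the true gain satisfies $F^2\ge\mathcal R_L(u)$. Since $g\sim\kappa g$, we always have $\mathcal R_L(u)\ge\kappa$.

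**Example 3.** For a unit impulse and $N\ge n$, the relation $g\sim g'$ implies $|g'_t|\le\kappa|g_t|$. Thus $\|G'\|_\infty\le\kappa\sqrt n\,|g|\le\kappa\sqrt n\,\|G\|_\infty$, and $\mathcal R_\infty(u)\le\kappa\sqrt n$.

The remaining sections

- bound $\mathcal R_L(u)$ from below for all inputs (Sec. 3),
- construct an input with the same exponent (Sec. 4),
- and show that a random binary input is polynomially worse (Sec. 5).

## 3 A Lower Bound for Arbitrary Inputs

In view of (3), we look for a system of small gain whose output samples all stay far enough from zero to hide a resonance. The first lemma supplies such a system when the measurement vectors are spread out in frequency. It is a variant of Nazarov's theorem [18], and the proof follows his method. For the standard basis it is a finite form of the theorem in [11].

**Lemma 4.** *Let $\psi_k\in\mathbb R^P$ be finitely many unit vectors with*
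$$\|\hat\psi_k\|_\infty\le\alpha,\qquad\sum_k\langle\psi_k,x\rangle^2\le\beta^2|x|^2\quad\text{for all }x\in\mathbb R^P.$$
*For any $b_k\in\mathbb R$ and $m_k\ge0$ there is $h\in\mathbb R^P$ such that $\|\hat h\|_\infty\le4\alpha\beta|m|$ and $|b_k+\langle\psi_k,h\rangle|\ge m_k$ for all $k$.*

**Proof.** The case $m=0$ is trivial, so by scaling we may assume $|m|=1/(4\alpha\beta)$. The Hartley transform $\check x=\operatorname{Re}\hat x-\operatorname{Im}\hat x$ is a bijection of $\mathbb R^P$ with
$$\langle x,x'\rangle=\frac1P\sum_l\check x(l)\check x'(l),\qquad|\hat x(l)|^2=\tfrac12\big(\check x(l)^2+\check x(-l)^2\big).$$
For $s_k\in[-1,1]$, put $x=2\sum_ks_km_k\psi_k$ and
$$\Phi(s)=\frac1P\sum_l\log\cosh\check x(l)+2\sum_ks_km_kb_k.$$
Define $h$ by $\check h=\tanh\check x$. Then $\|\hat h\|_\infty\le1$ and $\partial_k\Phi=2m_k(b_k+\langle\psi_k,h\rangle)$. We have $|x|\le2\beta|m|=1/(2\alpha)$ and $\check\psi_k^2\le2\alpha^2$. Therefore, on the whole cube,
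$$\partial_k^2\Phi=\frac{4m_k^2}P\sum_l\big(1-\tanh^2\check x(l)\big)\check\psi_k(l)^2\ge4m_k^2\big(1-2\alpha^2|x|^2\big)\ge2m_k^2.$$
Let $s$ maximize $\Phi$ over the vertices of the cube. Flipping $s_k$ does not increase $\Phi$, so Taylor's formula gives $0\ge-2s_k\partial_k\Phi(s)+4m_k^2$. This is the claim. ∎

An arbitrary input need not satisfy the hypotheses of Lemma 4, since it may concentrate on a few frequencies. The second lemma attenuates such frequencies, simultaneously for all parts of the experiment.

**Lemma 5.** *Let $V_0,\dots,V_{J-1}\in\mathbb R^{P\times q}$, $D=qJ$ and $\delta>0$. There is a real symmetric circulant matrix $F$, with eigenvalues $f_l=f_{-l}\in(0,1]$ and $\max_lf_l^2\ge1/2$, that has the following property. With $\Gamma_j=\delta I_q+V_j^\top F^2V_j$, the columns $z_{j,r}$ of $FV_j\Gamma_j^{-1/2}$ satisfy*
$$\sum_{j,r}|\hat z_{j,r}(l)|^2\le2D\quad\text{for all }l.\tag{4}$$

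**Proof.** Let $\hat V_j(l)$ be the row vector of the transformed columns of $V_j$. For $\omega\in(0,\infty)^P$ define
$$\Gamma_j(\omega)=\delta I_q+\frac1P\sum_l\omega_l\hat V_j(l)^*\hat V_j(l),$$
$$\Phi(\omega)=\frac{2D}P\sum_l(\log\omega_l-\omega_l)-\sum_j\log\det\Gamma_j(\omega).$$
Since $\Gamma_j\succeq\delta I_q$, we have $\Phi\to-\infty$ when some $\omega_l$ tends to $0$ or $\infty$. Hence $\Phi$ has a maximizer among the even weights, those with $\omega_l=\omega_{-l}$. Differentiation gives
$$P\omega_l\,\partial_l\Phi=2D(1-\omega_l)-k_l,\qquad k_l:=\omega_l\sum_j\hat V_j(l)\Gamma_j^{-1}\hat V_j(l)^*\ge0.$$
For even $\omega$ the matrices $\Gamma_j$ are real, so $k_l=k_{-l}$. All partial derivatives therefore vanish at the maximizer. This yields $\omega_l\le1$ and $k_l\le2D$.

Moreover, $\frac1P\sum_lk_l=\sum_j\operatorname{tr}(I_q-\delta\Gamma_j^{-1})\le D$, so the mean of $\omega$ is at least $1/2$. With $f_l=\sqrt{\omega_l}$, the left side of (4) equals $k_l$. ∎

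We can now state the main result. It shows that a hard system exists near every nominal system.

**Theorem 6.** *Let $n$ be large and $n\le N\le n^2$. With an absolute constant $c>0$, put*
$$K=c\,\bar\varepsilon\,\frac{n^2}{N^{3/2}\log^{7/2}n}.$$
*For every $u\in\mathbb R^N$ the following holds.*

**(i)** *For every $g^\circ\in\mathbb R^n$ there are $g,\Delta\in\mathbb R^n$ satisfying (3), and a unit vector $v\in\mathbb C^n$, such that*
$$\gamma_\infty(g-g^\circ)\le2,\qquad\operatorname{Re}\,v^*T_n(\Delta)v\ge K.$$

**(ii)** *$\mathcal R_L(u)\ge K/4$ for all $n\le L\le\infty$.*

**Proof.** **(i)** Set
$$q=\lceil10\log n\rceil,\qquad P=\lfloor n/(q+1)\rfloor,\qquad J=\lceil N/P\rceil,\qquad D=qJ.$$
For large $n$ we have $P\ge n/(2q)\ge q$ and $D\le4q^2N/n$. Let $\rho_k=\max_{0\le t<n}|u_{k-t}|$. Samples with $\rho_k=0$ satisfy (3) trivially and are disregarded.

*Step 1: Reduction to circular convolutions.* Let $w^{(1)}$ be the uniform probability vector on $\{0,\dots,P-1\}$, with frequency response $W^{(1)}$. Let $w$ be its $q$-fold convolution, delayed by $q$ steps. Then $w$ is a probability vector supported in $[q,qP]$, and its mean is $q(P+1)/2\le n/2$. Its frequency response $W$ vanishes to order $q$ at $2\pi l/P$ for $l\not\equiv0\pmod P$. By Parseval's identity,
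$$\sum_{l=0}^{P-1}|W(\theta-2\pi l/P)|\le\sum_{l=0}^{P-1}|W^{(1)}(\theta-2\pi l/P)|^2=1.$$
For $h\in\mathbb R^P$, define $Eh\in\mathbb R^n$ by $(Eh)_t=Pw_th_t$. Its frequency response is $\sum_l\hat h(l)W(\theta-2\pi l/P)$, so
$$\gamma_\infty(Eh)\le\|\hat h\|_\infty.\tag{5}$$

Let $(\partial w)_t=w_{t+1}-w_t$. Newton's formula with remainder reads
$$(1+\partial)^s=\sum_{r=0}^{q-1}\binom sr\partial^r+\sum_{r=0}^{s-q}\binom{s-1-r}{q-1}(1+\partial)^r\partial^q.$$
The coefficients of the second sum add up to $\binom sq$, and $\sum_t|(\partial^qw)_t|\le(2/P)^q$. For $0\le s<P$ it follows that
$$\sum_t\Big|w_{t+s}-\sum_{r=0}^{q-1}\binom sr(\partial^rw)_t\Big|\le\frac{2^q}{q!}\le e^{-q}\le n^{-10}.\tag{6}$$
Every term on the left vanishes unless $0\le t+s<(q+1)P\le n$.

Write $k=jP+s$ with $0\le s<P$, so that $y_k(Eh)=P\sum_tu_{jP-t}w_{t+s}h_{t+s}$. Define $V_j\in\mathbb R^{P\times q}$ and $p_s\in\mathbb R^q$ by
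$$(V_j)_{\tau,r}=P\sum_{t\equiv\tau\ (\mathrm{mod}\ P)}u_{jP-t}(\partial^rw)_t,\qquad(p_s)_r=\binom sr,\qquad0\le r<q.$$
By (6) and the support property,
$$\big|y_k(Eh)-\langle S^sV_jp_s,h\rangle\big|\le n^{-9}\rho_k|h|.\tag{7}$$

*Step 2: Normalization.* Choose $\delta>0$ such that $\delta|p_s|^2\le n^{-10}\rho_k^2$ for all $s$ and $k$, and apply Lemma 5. Put $\sigma_k=|FV_jp_s|$. Call the sample $k$ *active* if $\sigma_k>n^{-5}\rho_k$, and in that case define the unit vector $\psi_k=S^sFV_jp_s/\sigma_k$. Since $F$ is a symmetric contraction that commutes with $S$, (7) gives
$$\begin{aligned}|y_k(EFx)-\sigma_k\langle\psi_k,x\rangle|&\le n^{-9}\rho_k|x|&&\text{for active }k,\\|y_k(EFx)|&\le2n^{-5}\rho_k|x|&&\text{otherwise.}\end{aligned}\tag{8}$$
For active $k$ we have $p_s^\top\Gamma_jp_s\le2\sigma_k^2$. Thus $\psi_k=\sum_ra_{k,r}S^sz_{j,r}$ with $\sum_ra_{k,r}^2\le2$. The Cauchy–Schwarz inequality and (4) now give $\|\hat\psi_k\|_\infty^2\le4D$ and
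$$\sum_{k\text{ active}}\langle\psi_k,x\rangle^2\le2\sum_{j,r,s}\langle S^sz_{j,r},x\rangle^2=\frac2P\sum_l|\hat x(l)|^2\sum_{j,r}|\hat z_{j,r}(l)|^2\le4D|x|^2.$$
Hence Lemma 4 applies to the active samples with $\alpha=\beta=2\sqrt D$.

*Step 3: The two systems.* Let $g^1-g^\circ$ be uniform on $[-1/n,1/n]^n$. Condition on all coordinates except one that is multiplied by $\pm\rho_k$ in $y_k$. This shows that $|y_k(g^1)|<n^{-4}\rho_k$ has probability at most $n^{-3}$. Since $N\le n^2$, we can fix $g^1$ with
$$\gamma_\infty(g^1-g^\circ)\le1,\qquad|y_k(g^1)|\ge n^{-4}\rho_k\quad\text{for all }k.\tag{9}$$

Choose $l_0$ with $f_{l_0}^2\ge1/2$, and put
$$\theta_0=\frac{2\pi l_0}P,\qquad A=\frac{\bar\varepsilon\sqrt P}{8\beta^3},\qquad d_t=\frac AP\cos(\theta_0t).$$
Then $|d|\le\bar\varepsilon/(8\beta^3)\le\bar\varepsilon$. For active $k$ let
$$m_k=|\langle\psi_k,d\rangle|/\bar\varepsilon+2n^{-4},\qquad b_k=y_k(g^1)/\sigma_k.$$
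For large $n$ we have $|m|\le1/(8\beta^2)+2n^{-3}\le1/(4\beta^2)$. Lemma 4 thus provides $h$ with $|h|\le\|\hat h\|_\infty\le1$ and $|b_k+\langle\psi_k,h\rangle|\ge m_k$. Define
$$g=g^1+EFh,\qquad\Delta=EFd.$$
By (5) and (9), $\gamma_\infty(g-g^\circ)\le2$. For active $k$, (8) yields
$$|y_k(g)|\ge\sigma_km_k-n^{-9}\rho_k\ge\sigma_k|\langle\psi_k,d\rangle|/\bar\varepsilon+n^{-9}\rho_k\ge|y_k(\Delta)|/\bar\varepsilon.$$
For the other samples, (8) and (9) yield
$$|y_k(g)|\ge(n^{-4}-2n^{-5})\rho_k\ge2n^{-5}\rho_k\ge|y_k(\Delta)|/\bar\varepsilon.$$
This proves (3).

*Step 4: The hidden resonance.* We have $\Delta_t=f_{l_0}Aw_t\cos(\theta_0t)$. By (1) with $L=n$ and $\theta=\theta_0$,
$$\operatorname{Re}\,v^*T_n(\Delta)v=\frac{f_{l_0}A}2\sum_t\Big(1-\frac tn\Big)w_t\big(1+\cos(2\theta_0t)\big).$$
Either $\cos(2\theta_0t)\equiv1$, or $W$ and $\dot W$ vanish at $2\theta_0$ and the cosine term contributes zero. As the mean of $w$ is at most $n/2$, the expression is at least
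$$\frac A6=\frac{\bar\varepsilon\sqrt P}{384\,D^{3/2}}\ge c\,\bar\varepsilon\,\frac{n^2}{N^{3/2}q^{7/2}}.$$

**(ii)** Take $g^\circ=0$. Since $g\sim g+\Delta$,
$$K\le\gamma_L(\Delta)\le\gamma_L(g+\Delta)+\gamma_L(g)\le2\big(\mathcal R_L(u)+1\big)\le4\mathcal R_L(u).\qquad∎$$

The theorem places no restriction on the amplitude or spectrum of the input. Time invariance enters in Step 2, where the $P$ samples of a block are represented by shifts of only $q$ vectors. This is why one filter $F$ can flatten all of them.

**Remark 7.** Enlarging the model class can only increase the conservatism. Theorem 6 therefore also applies to the class of all stable systems of order at most $n$, and when the initial state is unknown. Both $g$ and $g+\Delta$ explain the noise-free output of $g+\Delta$, so the obstruction occurs even for data that admit an exact fit.

## 4 An Input with the Optimal Exponent

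The design rests on the following heuristic count. A segment of length about $n$ excites only $B$ frequencies, so that its output is oversampled by the factor $n/B$. The signs then locate the zero crossings with relative precision $B/n$. If these determine the $B$ response values stably up to a common factor, the error in any one value is about $\sqrt B\cdot B/n$ times the gain. Covering all frequencies takes $N\approx n^2/B$ samples, so the error is about $n^2/N^{3/2}$.

Two lemmas make this precise. The first extracts phase information from signs.

**Lemma 8.** *Let $1\le B\le\Omega\le P/6$ with $B,\Omega,P$ integers. Let $Y_1,Y_2$ be linear combinations of $e^{ilt}$, $0\le l<B$, and put $f_j=\operatorname{Re}(e^{i\Omega t}Y_j)$. Suppose that $\operatorname{sign}f_1=\operatorname{sign}f_2$ on the grid $(2\pi/P)\mathbb Z$. Then, for every $\lambda\in\mathbb R$,*
$$\|\operatorname{Im}(\overline{Y_1}Y_2)\|_1\le C\|Y_1\|_2\Big(\frac\Omega P\|Y_2\|_2+\frac B\Omega\|Y_2-\lambda Y_1\|_2\Big).$$

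**Proof.** Put $Z=Y_2-\lambda Y_1$ and $Q=\operatorname{Im}(\overline{Y_1}Y_2)=\operatorname{Im}(\overline{Y_1}Z)$. Divide the circle into $\Omega$ closed arcs $\mathcal J$ of length $2\pi/\Omega$, and write $[T]_{\mathcal J}=\max_{\mathcal J}|T|$. The quantity $[T]_{\mathcal J}^2$ is at most the mean of $|T|^2$ on $\mathcal J$ plus $2\int_{\mathcal J}|T\dot T|\,dt$. For trigonometric polynomials of degree at most $2\Omega$, this gives
$$\frac1\Omega\sum_{\mathcal J}[T]_{\mathcal J}^2\le(1+8\pi)\|T\|_2^2.\tag{10}$$
We claim that each arc contains a point $t_{\mathcal J}$ with
$$|Q(t_{\mathcal J})|\le\frac{2\pi}P[Y_1]_{\mathcal J}[\dot f_2]_{\mathcal J}+\frac{4\pi}\Omega[\dot Y_1]_{\mathcal J}[Z]_{\mathcal J}.\tag{11}$$
Fix $t_1\in\mathcal J$. If $|Y_1(t_1)|\le(4\pi/\Omega)[\dot Y_1]_{\mathcal J}$, take $t_{\mathcal J}=t_1$.

Otherwise $|Y_1(t)-Y_1(t_1)|<|Y_1(t_1)|/2$ on $\mathcal J$. On this arc, $e^{i\Omega t}Y_1(t_1)$ makes a full turn and advances by at most $\pi/3$ per grid step. Hence $f_1$ is positive at one grid point of $\mathcal J$ and negative at another. There are thus two adjacent grid points in $\mathcal J$ at which the values of $f_1$ have a nonpositive product. The same holds for $f_2$, so both functions have a zero in the closed cell between these points. Let $t_{\mathcal J}$ be such a zero of $f_1$. There $e^{i\Omega t}Y_1$ is purely imaginary, so $|Q|=|Y_1||f_2|$, and $|f_2|\le(2\pi/P)[\dot f_2]_{\mathcal J}$. This proves (11).

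Finally,
$$\|Q\|_1\le\frac1\Omega\sum_{\mathcal J}|Q(t_{\mathcal J})|+\frac{2\pi}\Omega\|\dot Q\|_1,\qquad\|\dot Q\|_1\le2B\|Y_1\|_2\|Z\|_2.$$
Insert (11), and apply the Cauchy–Schwarz inequality and (10). The bounds $\|\dot f_2\|_2\le2\Omega\|Y_2\|_2$ and $\|\dot Y_1\|_2\le B\|Y_1\|_2$ finish the proof. ∎

The second lemma shows that a few delayed copies turn phase information into full information up to a real factor. For coefficient vectors $x,z\in\mathbb C^{\mathcal I}$ we write
$$X(t)=\sum_{l\in\mathcal I}x_le^{ilt},\qquad X_{s,\zeta}(t)=X(t)+\zeta X(t+s),$$
and define $Z$ and $Z_{s,\zeta}$ in the same way. Throughout, $\zeta\in\{\pm1,\pm i\}$.

**Lemma 9.** *Let $B$ be large and $\ell\ge\log B$. There are a set $\mathcal I\subset\{0,\dots,B-1\}$ with $|\mathcal I|\ge B/2$ and a list $\mathcal S$ of at most $C\ell^9$ real numbers such that*
$$\max_{s\in\mathcal S,\ \zeta}\big\|\operatorname{Im}(\overline{X_{s,\zeta}}Z_{s,\zeta})\big\|_1\ge c\,\ell^{-4}|x||z|$$
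*for all $x,z\in\mathbb C^{\mathcal I}$ with $\operatorname{Re}(x^*z)=0$.*

**Proof.** Let $\mathbb E_t$ be the average over the points $t_0+2\pi j/B$, $0\le j<B$. Theorem 15 in the Appendix gives a set $\mathcal I$ with $|\mathcal I|\ge B/2$ and
$$\mathbb E_t|X(t)|\ge\chi|x|\quad\text{for all }x\in\mathbb C^{\mathcal I},\qquad\chi=c/\ell.\tag{12}$$
This holds for every $t_0$, since the offset can be absorbed into $x$. Draw $\lceil C\chi^{-8}\log B\rceil$ independent uniform multiples of $2\pi/B$. By Hoeffding's inequality, some outcome $\mathcal S$ satisfies
$$|\mathbb E_{s\in\mathcal S}\,e^{ijs}|\le\chi^4/8\quad\text{for }1\le j<B.\tag{13}$$

Let $x,z\ne0$ and consider the kernel
$$\mathcal K(t,t')=\frac1{2i}\Big(\overline{X(t)}Z(t')-\overline{Z(t)}X(t')\Big).$$
Expanding $X_{s,\zeta}$ and $Z_{s,\zeta}$ gives the polarization identity
$$\mathcal K(t,t+s)=\frac14\sum_\zeta\bar\zeta\,\operatorname{Im}\big(\overline{X_{s,\zeta}(t)}Z_{s,\zeta}(t)\big).\tag{14}$$
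The coefficient matrix $H=(\bar xz^\top-\bar zx^\top)/(2i)$ of $\mathcal K$ is Hermitian of rank at most two. Since $x^*z$ is purely imaginary,
$$\|H\|_F^2=\tfrac12\big(|x|^2|z|^2-\operatorname{Re}[(x^*z)^2]\big)\ge\tfrac12|x|^2|z|^2.$$
Normalize so that $\|H\|_F=1$. Diagonalizing $H$ gives $\mathcal K(t,t')=\xi(t)^*M\xi(t')$, where $M$ is a real diagonal $2\times2$ matrix with $\|M\|_F=1$. The two entries of $\xi$ are polynomials with orthonormal coefficient vectors in $\mathbb C^{\mathcal I}$.

Put $\Xi=\xi\xi^*/|\xi|$, with $\Xi=0$ where $\xi=0$. From $|\mathcal K(t,t')|\le|\xi(t)||\xi(t')|$ we obtain
$$|\mathcal K(t,t')|\ge\operatorname{tr}\big(\Xi(t)M\,\Xi(t')M\big).$$
Expand $\Xi(t)=\sum_{j=0}^{B-1}\Xi_je^{ijt}$ on the $B$ averaging points. Then $\sum_j\|\Xi_j\|_F^2=\mathbb E_t|\xi|^2=2$. For a unit vector $v\in\mathbb C^2$, the Cauchy–Schwarz inequality and (12) give
$$v^*\Xi_0v\ge\frac{(\mathbb E_t|v^*\xi|)^2}{\mathbb E_t|\xi|}\ge\frac{\chi^2}{\sqrt2}.$$
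Hence $\operatorname{tr}(\Xi_0M\Xi_0M)=\|\Xi_0^{1/2}M\Xi_0^{1/2}\|_F^2\ge\chi^4/2$. Together with (13), this yields
$$\mathbb E_s\mathbb E_t|\mathcal K(t,t+s)|\ge\sum_j\operatorname{tr}(\Xi_j^*M\Xi_jM)\,\mathbb E_se^{ijs}\ge\frac{\chi^4}2-2\cdot\frac{\chi^4}8=\frac{\chi^4}4.$$
Average over $t_0$ and use (14). ∎

**Proposition 10.** *Let $n$ be large, let $P\ge n$ be prime, and put $\ell=\log P$. Let $B$ be an integer with $\sqrt n\le B\le P/\ell^5$. There is an input of length at most $CP^2\ell^{10}/B$, independent of $\bar\varepsilon$, with the following property. If $g\sim g'$, then for each $\theta\in(2\pi/P)\mathbb Z$ there is $\lambda\in[1/\kappa,\kappa]$ such that*
$$|G'(\theta)-\lambda G(\theta)|\le C\kappa\,\ell^8\frac{B^{3/2}}P\,\|G\|_\infty.\tag{15}$$

**Proof.** Take $\mathcal I$ and $\mathcal S$ from Lemma 9. Let $\Omega=B\lceil C_0\ell^4\rceil$, with an absolute constant $C_0$ fixed below. For large $n$ we have $\Omega\le P/6$.

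Let $a$ be a uniform nonzero residue modulo $P$. A given nonzero residue lies in $a(\Omega+\mathcal I)$ with probability at least $B/(2P)$. By a union bound, there is a set $\mathcal A$ of at most $\lceil2P\ell/B\rceil$ nonzero residues such that the sets $a(\Omega+\mathcal I)$, $a\in\mathcal A$, cover all nonzero residues.

The input is a concatenation of segments of length $2P$. One segment is a nonzero constant, which gives (15) at $\theta=0$. For each $a\in\mathcal A$, $s\in\mathcal S$ and $\zeta$ there is a further segment
$$u_k=\operatorname{Re}\sum_{l\in\mathcal I}(1+\zeta e^{ils})\,e^{2\pi ia(\Omega+l)k/P},\qquad0\le k<2P,$$
where $k$ is counted from the start of the segment.

Fix $a$, put $x_l=G(2\pi a(\Omega+l)/P)$ for $l\in\mathcal I$, and define $x'$ from $G'$ in the same way. Since $P\ge n$, the output in the second half of the segment is
$$y_k(g)=\operatorname{Re}\big(e^{i\Omega t}X_{s,\zeta}(t)\big),\qquad t=2\pi ak/P.$$
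As $P$ is prime, $t$ runs through the whole grid.

Fix $s$ and sum over these $P$ samples and the four values of $\zeta$. Because $4\Omega<P$ and $\sum_\zeta|1+\zeta e^{ils}|^2=8$,
$$\sum y_k(g)y_k(g')=4P\operatorname{Re}(x^*x').$$
The same identity holds for the pairs $(g,g)$ and $(g',g')$. Definition 1 therefore implies
$$|x'|\le\kappa|x|,\qquad\kappa^{-1}|x|^2\le\operatorname{Re}(x^*x')\le\kappa|x|^2.$$
If $x=0$, then $x'=0$ and (15) is trivial at these frequencies. Otherwise put $\lambda=\operatorname{Re}(x^*x')/|x|^2$ and $z=x'-\lambda x$, so that $\operatorname{Re}(x^*z)=0$.

The outputs of $g$ and $g'$ have equal signs. Apply Lemma 8 to $Y_1=X_{s,\zeta}$ and $Y_2=\lambda X_{s,\zeta}+Z_{s,\zeta}$, and combine it with Lemma 9. This gives
$$c\,\ell^{-4}|z|\le C\Big(\frac\Omega P|x'|+\frac B\Omega|z|\Big).$$
For sufficiently large $C_0$, the last term is absorbed on the left. Thus $|z|\le C\kappa\ell^8(B/P)|x|$. Since $|x|\le\sqrt B\,\|G\|_\infty$, we obtain (15).

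The total length is $2P(1+4|\mathcal A||\mathcal S|)\le CP^2\ell^{10}/B$. ∎

**Theorem 11.** *For large $n$ and every $N\ge n$ there is an input $u\in\mathbb R^N$, independent of $\bar\varepsilon$, with*
$$\mathcal R_\infty(u)\le\kappa\Big(1+\frac C{\log n}+C\,\frac{n^2\log^{26}n}{N^{3/2}}\Big).\tag{16}$$
*Moreover, $\mathcal R_L(u)\le(1-n/L)^{-1/2}\,\mathcal R_\infty(u)$ for $L>n$.*

**Proof.** Suppose first that $n\log^{17}n\le N\le n^{3/2}$. Choose a prime $P\in[n\log n,2n\log n]$ and $B=\lceil C_1n^2\log^{12}n/N\rceil$. With a sufficiently large absolute constant $C_1$ and large $n$, Prop. 10 applies and gives an input of length at most $N$. We pad it with zeros. By (15),
$$|G'(\theta)|\le\kappa\big(1+Cn^2N^{-3/2}\log^{25}n\big)\|G\|_\infty$$
on the grid. By Bernstein's inequality, $G'$ differs from its value at the nearest grid point by at most $(\pi n/P)\|G'\|_\infty\le(\pi/\log n)\|G'\|_\infty$. This proves (16).

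For $N>n^{3/2}$, pad the input of length $\lfloor n^{3/2}\rfloor$, for which the last term in (16) is at most $C/\log n$. For $N<n\log^{17}n$, use Example 3. The statement for finite $L$ follows from (2). ∎

For fixed $\bar\varepsilon$ and $2n\le L\le\infty$, Theorems 6 and 11 together with $\mathcal R_L\ge\kappa$ show that $\inf_u\mathcal R_L(u)$ equals $1+n^2/N^{3/2}$ up to powers of $\log n$. In terms of the data length, this reads as follows.

**Corollary 12.** *Fix $\bar\varepsilon,\eta\in(0,1)$, and let $n\to\infty$ with $N\ge n$.*

**(i)** *If $N=o(n^{4/3}\log^{-7/3}n)$, then $\inf_u\mathcal R_L(u)\to\infty$ uniformly in $L\ge n$. For large $n$, no input certifies passivity with margin $\eta$.*

**(ii)** *If $N\ge n^{4/3}\log^{18}n$, then the inputs of Theorem 11 satisfy $\mathcal R_\infty(u)\to\kappa$. For large $n$, they certify passivity with margin $\eta$.*

**Proof.** The statements about the gain follow directly from the two theorems.

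For passivity in (i), apply Theorem 6 with $g^\circ$ the static gain $\mu=2(1+\eta)/(1-\eta)$. Then $\operatorname{Re}G\ge\mu-2=\eta(\mu+2)\ge\eta\|G\|_\infty$. On the other hand, $g\sim g-\Delta$, and $\operatorname{Re}\,v^*T_n(g-\Delta)v\le\mu+2-K<0$ for large $n$. So $g-\Delta$ violates passivity already over the horizon $n$.

In (ii), let $\operatorname{Re}G\ge\eta\|G\|_\infty$ and $g\sim g'$. Then (15) gives $\operatorname{Re}G'\ge(\eta/\kappa-o(1))\|G\|_\infty$ on the grid. By Bernstein's inequality and (16), passing to all frequencies costs $o(1)\|G\|_\infty$. ∎

**Remark 13.** The guarantee can be computed. The systems consistent with $\tilde y$ form a polyhedron. Maximizing $\operatorname{Re}(e^{i\varphi}G'(\theta))$ over it, for $n$ equispaced phases and $n^2$ equispaced frequencies, determines the least guaranteed bound on $\gamma_\infty$ within a factor $1+O(1/n)$. Each maximization is a linear program.

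## 5 Random Binary Inputs

Without noise, all inputs that are persistently exciting of sufficient order are equally good for the test in [13], and a random sequence is a standard choice. With relative noise this choice costs a power of $n$.

**Proposition 14.** *Let $n$ be large and $n\le N\le n^2$, and let the $u_k$ be independent uniform signs. With probability at least $1-1/n$,*
$$\mathcal R_L(u)\ge c\,\bar\varepsilon\,\frac{n^{3/2}}{N\log^{7/2}n}\qquad\text{for all }n\le L\le\infty.$$

**Proof.** Apply Hoeffding's inequality on a grid of $8N$ frequencies, followed by a union bound and Bernstein's inequality. With the stated probability,
$$\sup_\theta\Big|\sum_{k\in\mathcal T}u_ke^{-ik\theta}\Big|\le C\sqrt{|\mathcal T|\log n}\tag{17}$$
holds for all intervals $\mathcal T\subset\{0,\dots,N-1\}$.

Put $n_k=\min(k+1,n)$ and $\psi_k=n_k^{-1/2}(u_{k-t})_{0\le t<n}$. These are unit vectors in $\mathbb R^n$, and (17) gives $\|\hat\psi_k\|_\infty\le\alpha:=C\sqrt{\log n}$.

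Split the times $k<n$ dyadically, and the later times into blocks of length $n$. This produces at most $C(\log n+N/n)$ groups. For each group there is a number $\nu$ such that $n_k\ge\nu$ throughout the group and its outputs involve an input interval of length at most $2\nu$. By (17), the group contributes at most $C|x|^2\log n$ to $\sum_k\langle\psi_k,x\rangle^2$. Hence Lemma 4 applies with $P=n$ and $\beta^2=C(N/n)\log^2n$.

Let $A=\bar\varepsilon\sqrt n/(4\alpha\beta^2)$ and $\Delta_t=A/n$ for all $t<n$. Take $b_k=0$ and $m_k=|\langle\psi_k,\Delta\rangle|/\bar\varepsilon$, so that $|m|\le1/(4\alpha\beta)$. Lemma 4 gives $g$ satisfying (3) with $\|\hat g\|_\infty\le1$. The Lebesgue constant of interpolation at the $n$-th roots of unity is $O(\log n)$, so $\gamma_\infty(g)\le C\log n$. By (1) with $\theta=0$,
$$A/2\le\gamma_L(\Delta)\le\big(\mathcal R_L(u)+1\big)\,C\log n,$$
which proves the claim. ∎

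In particular, at $N=n^{4/3}\log^{18}n$ and fixed $\bar\varepsilon$, a random binary input has conservatism at least $n^{1/6-o(1)}$ with high probability. The designed input of the same length achieves $\kappa+o(1)$.

## 6 Conclusion and Outlook

Under a fixed bound on the relative output error, guaranteeing the gain of an FIR system within a constant factor, or its passivity with a fixed margin, takes $n^{4/3}$ samples up to logarithms when the input is chosen in advance. The noisy test of [13] therefore cannot be replaced by a guaranteed method of bounded conservatism at linear data length. On the other hand, the quadratic length known from worst-case identification under additive noise is not needed.

The results are asymptotic, and the constants and logarithmic factors are not optimized. They concern the worst case over systems and noise sequences, where the hard system may depend on the realized input. They do not contradict good performance for typical random noise, as observed in [13]. The upper bound is proved for single-input single-output FIR systems only. It remains open whether an input that adapts to earlier measurements can bring the length back to nearly linear, and how the optimal length depends on $\bar\varepsilon$ as $\bar\varepsilon\to0$.

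## A Appendix

Apart from textbook facts, the proofs rely on one external result.

**Theorem 15** ([7, Theorem 3(1)])**.** *Let $\varphi_1,\dots,\varphi_B$ be an orthonormal system in $L_2$ of a probability space, with $\|\varphi_j\|_{L_\infty}\le1$. For $1<k<B$ put $\mu=\sqrt{(B/k)\log k}$. There is a set $\mathcal I\subset\{1,\dots,B\}$ with $|\mathcal I|\ge B-k$ such that, for all complex coefficients $a_j$,*
$$\Big\|\sum_{j\in\mathcal I}a_j\varphi_j\Big\|_{L_2}\le C\mu(\log\mu)^{5/2}\Big\|\sum_{j\in\mathcal I}a_j\varphi_j\Big\|_{L_1}.$$

We apply it to the characters of the cyclic group of order $B$, with $k=\lfloor B/2\rfloor$. For large $B$, the factor $\mu(\log\mu)^{5/2}$ is at most $C\log B\le C\ell$, which gives (12).
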